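\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent\textit{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rdet}{\mathcal{R}_{\mathrm{det}}}

\begin{document}

\title{Learning by Veto in Multi-Player Episodic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players who see each other's actions but not each other's rewards can coordinate by veto. In each state they cycle through a set of desired joint actions, and a deviation deletes the proposed action for good. Xu, Bi and Chang proposed this protocol for episodic Markov decision processes (MDPs). We ask what it achieves when the vetoes are chosen in the best possible way. With $S\ge3$ states, $A$ joint actions, horizon $H$ and $K$ episodes, the minimax regret is $\min\{K,A^{H/2}\sqrt K\}$, up to factors polynomial in $S,A,H,\log K$. Already for two players with two actions each, $O(\log\log K)$ states and horizon $O(\log K)$, every veto rule has worst-case regret $\Omega(T/\log\log K)$, where $T=KH$. Deterministic transitions behave differently. For fixed $S$ the minimax regret is $\min\{K^{2/3},A^{H/4}\sqrt K\}$, and attaining it requires vetoing actions that may be optimal. For long horizons it is $\min\{K,2^{S/3}K^{2/3}\}$. No choice of confidence intervals therefore gives this protocol the $\tilde O(\sqrt{H^4SAT})$ regret stated for it. We recover that leading term, with permanent vetoes, by changing which action is proposed.
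\end{abstract}

\begin{IEEEkeywords}
multi-player reinforcement learning, action elimination, information asymmetry, minimax regret, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Successive elimination plays the surviving arms of a bandit in turn and discards those shown to be inferior \cite{evendar}. It suits a team whose members receive private rewards. Everyone can compute which joint action is due, so a player can discard that action simply by not playing her part of it \cite{changlu}.

Xu, Bi and Chang \cite{xu} carry this protocol to episodic MDPs in their Problem~B. Each state has a set of desired joint actions. The least-played one is proposed, and a deviation deletes it. Their players deviate according to Q-learning confidence intervals.

The intervals are only one way of using the protocol. We ask how well a team can learn if it may cast its vetoes in \emph{any} way. Lykouris et al.\ \cite{lykouris} showed that uniform exploration can take time exponential in the horizon when elimination preserves the optimal actions. This does not settle the question, because a veto has a second use. Deleting an action sends more episodes through the remaining ones, and so steers exploration. A team may profit from deleting an action that it cannot show to be inferior, provided an equally good route remains.

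We find that this freedom is worth an exponential factor when transitions are deterministic. When they are stochastic, it is worth at most a polynomial factor in the worst case. Chance can place the team in a state it did not choose, and it then needs the actions that it deleted there.

\paragraph{Our Contributions}
\begin{itemize}
\item For stochastic transitions, the minimax regret over all veto rules is $\min\{K,A^{H/2}\sqrt K\}$ up to polynomial factors (Theorem~\ref{thm:stoch}).
\item The loss can be nearly as large as the total reward. On very small MDPs, the regret per step is $\Omega(1/\log\log K)$ (Theorem~\ref{thm:loglog}).
\item For deterministic transitions, \texttt{mVeto-Tree} removes the exponential dependence on $H$. It pays a $K^{2/3}$ rate and a factor $2^{S/3}$, and both are necessary (Theorem~\ref{thm:det}).
\item A proposal computed from public visit counts by dynamic programming gives regret $\tilde O(\sqrt{H^4SAT}+S^2AH^4)$ with the same permanent vetoes (Theorem~\ref{thm:ahead}).
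\end{itemize}

\paragraph{Role of Asymmetry}
Our lower bounds allow the team to know the transitions and to pool all rewards. Our algorithms know no transitions in advance and use only one player's rewards. The rates are thus a property of the coordination protocol.

\paragraph{Organization}
Section~\ref{sec:prelim} defines veto rules, Section~\ref{sec:main} gives their regret, and Section~\ref{sec:ahead} changes the proposal. Section~\ref{sec:aux} collects the lemmas. Earlier work is reviewed in Section~\ref{sec:related}, and the Appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-Player Episodic MDP Model}

There are $M$ players, each with at least two actions. The joint action set $\mathcal A$ has size $A$, so $M\le\log_2A$. A \emph{cell} $z=(h,x)$ consists of a layer $h\in[H]$ and one of $S$ states. Each episode begins at a fixed cell $z_1$. After layer $H$ it ends in a single terminal cell, where all value functions are zero.

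When joint action $a$ is played at $z$, the next cell is drawn from $P(\cdot\mid z,a)$. Independently, each player receives her own i.i.d.\ reward in $[0,1]$ with mean $\mu(z,a)$. Cells and joint actions are public, and rewards are private. We write $Pf(z,a)=\sum_{z'}P(z'\mid z,a)f(z')$. The numbers of visits, plays and transitions so far are $N(z)$, $N(z,a)$ and $N(z,a,z')$.

\subsection{Veto Rules}

\begin{definition}[Veto Protocol]\label{def:veto}
Each cell has a desired set $\cD(z)$, initially $\mathcal A$. At a visit to $z$, the \emph{proposal} is the action of $\cD(z)$ with the smallest $N(z,a)$, with ties broken lexicographically. The team either plays the proposal or \emph{vetoes} it by playing any other joint action. A vetoed proposal is permanently deleted from $\cD(z)$. The last desired action cannot be vetoed.
\end{definition}

A \emph{veto rule} makes these decisions. It may be randomized and may use the entire history of all players. Each cell has at most $A-1$ vetoes, so there are fewer than $F:=SAH$ in total. A rule is \emph{safe} if, on every MDP, with probability greater than $1/2$ it never deletes an optimal action.

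\subsection{Regret and Learning Objective}

Let $V^*$ and $Q^*$ be the optimal value functions. The \emph{gap} of $a$ at $z$ is $V^*(z)-Q^*(z,a)$. The regret is $KV^*(z_1)$ minus a player's expected total reward in $K$ episodes. It equals the expected sum of the gaps of all actions played.

Let $\cR$ be the infimum over veto rules of the worst-case regret over MDPs of the given size. Define $\Rdet$ in the same way for MDPs with deterministic transitions, whose rewards may still be random.

Throughout, $H\ge4$, $K\ge16$, $T=KH$ and $\iota=\ln(4S^2AHT)$. We write $f\lesssim g$ if $f\le C(SAH\ln K)^Cg$ for an absolute constant $C$, and $f\approx g$ if also $g\lesssim f$. In contrast, $O(\cdot)$ hides only absolute constants.

\section{Main Results}\label{sec:main}

\subsection{Stochastic Transitions}

We begin with a safe rule. Let $\hat P$ be the empirical transition kernel and $\hat\mu$ the empirical mean reward of player~1. For a parameter $\theta>0$, define by backward induction
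\begin{align}
U(z,a)&=\min\Big\{H,\ \frac{\iota}{\theta N(z,a)}+\hat PU(z,a)\Big\},\label{eq:U}\\
\hat Q(z,a)&=\hat\mu(z,a)+\hat P\hat V(z,a).\label{eq:Q}
\end{align}
Here $U(z)$ and $\hat V(z)$ are the maxima of $U(z,\cdot)$ and $\hat Q(z,\cdot)$ over $\cD(z)$. An unplayed pair has $U=H$ and $\hat Q=0$. Put $w(z)=U(z)+\theta H^2/8$.

\begin{algorithm}[t]
\caption{\texttt{mVeto}$(\theta)$ (for player 1; the others always follow the proposal)}\label{alg:safe}
\begin{algorithmic}[1]
\FOR{each episode}
\STATE Compute $U$ and $\hat Q$ from \eqref{eq:U} and \eqref{eq:Q}.
\STATE Flag each $a\in\cD(z)$ with $\hat Q(z,a)<\hat V(z)-2w(z)$.
\STATE During the episode, veto exactly the flagged proposals.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:safe} never flags a maximizer of $\hat Q$, so it is a valid veto rule. It is slow, because a deep cell may be reached only about once in $A^H$ episodes. The first theorem shows that no rule does substantially better.

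\begin{theorem}\label{thm:stoch}
For $S\ge3$,
\[
\cR\approx\min\{K,\ A^{H/2}\sqrt K\}.
\]
The upper bound is attained by \texttt{mVeto} with $\theta=\min\{1,\sqrt{A^H/K}\}$.
\end{theorem}

The lower bound uses two parallel combination locks, with a small chance of slipping from one to the other. Every action in either lock is indispensable for some choice of the rewards at the far end. The team must therefore learn those rewards before it can afford a single veto.

The polynomial factors in Theorem~\ref{thm:stoch} leave open whether a good rule could make the loss negligible beside the total reward. A different construction rules this out.

\begin{theorem}\label{thm:loglog}
There are absolute constants $c,C>0$ such that, for two players with two actions each,
\[
\cR\ge\frac{cT}{\ln\ln K}
\]
whenever $K\ge C$, $S\ge C\ln\ln K$ and $H\ge C\ln K$.
\end{theorem}

\begin{remark}
At the smallest $S$ and $H$ allowed here, an unrestricted learner has regret $\sqrt K\,\mathrm{polylog}\,K$. The hard instances have noiseless rewards, and one episode that reaches a rewarding layer already gives information about them.
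\end{remark}

\subsection{Deterministic Transitions}

Suppose that two deterministic routes lead to the same cell. Only the better one is needed, whatever lies beyond that cell. If they are hard to tell apart, either will do. The team can therefore delete actions by comparing \emph{past} rewards, before it knows anything about the future.

\begin{algorithm}[t]
\caption{\texttt{mVeto-Tree}$(m)$ (for player 1; stop after $K$ episodes)}\label{alg:tree}
\begin{algorithmic}[1]
\STATE $n\leftarrow2^SA(m+3A+3H)$, $\theta\leftarrow\min\{1,\sqrt{A^H/n}\}$.
\STATE Run \texttt{mVeto}$(\theta)$ for $n$ episodes and recompute the flags. Let $\cC(z)$ be the unflagged actions of $\cD(z)$.
\STATE From now on, veto exactly the proposals outside $\cC(z)$.
\STATE Start with the tree consisting of $z_1$ alone.
\FOR{stage $h=1,\dots,H$}
\STATE Play $n$ episodes. For each leaf $z$ and $a\in\cC(z)$, record the successor and the mean of the first $m$ rewards.
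\STATE For each successor, choose the incoming pair $(z,a)$ that maximizes the recorded reward of the tree path to $z$ followed by $a$.
\STATE Replace the tree by the union of these extended paths. At each of its internal cells, shrink $\cC(z)$ to the outgoing tree actions.
\ENDFOR
\STATE Keep $\cC$ fixed for the remaining episodes.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} keeps one route to each accessible cell of the current layer. These routes form a tree with at most $S$ leaves. Cycling through its branches sends about a $2^{1-S}$ fraction of the episodes, or more, to each leaf, however deep the tree is.

\begin{theorem}\label{thm:det}
Consider deterministic transitions.
\begin{enumerate}
\item[(a)] For a suitable $m$, \texttt{mVeto-Tree} has regret
\[
\lesssim\min\{K,\ 2^{S/3}K^{2/3},\ 2^{S/4}A^{H/4}\sqrt K\}.
\]
\item[(b)] If $S\ge2$, then $\Rdet\gtrsim\min\{K^{2/3},A^{H/4}\sqrt K\}$. Every safe rule has worst-case regret $\gtrsim\min\{K,A^{H/2}\sqrt K\}$.
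\item[(c)] If $S\ge3$ and $H\ge\max\{S^2,\log_2K\}$, then $\Rdet\gtrsim\min\{K,2^{S/3}K^{2/3}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) match for every fixed $S\ge2$ and all $A,H,K$. Parts (a) and (c) match for all $S$ when the horizon is long. For fixed $S$ and $K=A^H$, safe rules have regret $\approx K$, while the best rule has regret $\approx K^{2/3}$.
\end{remark}

\section{Proposals That Look Ahead}\label{sec:ahead}

The function $U$ depends on cells, joint actions and desired sets, and on no rewards. Every player can compute it. Change Definition~\ref{def:veto} so that the proposal maximizes $U(z,\cdot)$ over $\cD(z)$, using the original rule to break ties. In the last layer this is the least-played action. In earlier layers it also favors actions that lead to rarely played ones.

\begin{theorem}\label{thm:ahead}
With these proposals and $\theta=\iota\sqrt{SA/T}$, the regret of \texttt{mVeto} on every MDP is
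\[
O\big(\iota\sqrt{H^4SAT}+S^2AH^4\iota^2\big).
\]
\end{theorem}

A permanent veto is still the only way in which a private reward affects play.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Visit Counts}

\begin{lemma}[Balance]\label{lem:balance}
Under Definition~\ref{def:veto} and any veto rule, the following hold at each cell $z$.
\begin{enumerate}
\item[(a)] Two desired actions have counts differing by at most $A$, and by at most $1$ before the first veto at $z$.
\item[(b)] Every desired action has $N(z,a)\ge N(z)/A-2$.
\end{enumerate}
\end{lemma}

\begin{pf}
Consider the largest count minus the smallest count in $\cD(z)$. An accepted proposal cannot raise this difference, except from $0$ to $1$. A veto raises it by at most $1$. This gives (a).

While $a$ is desired, another action is proposed only if its count is at most that of $a$. It is therefore accepted at most $N(z,a)+1$ times. Adding the vetoed visits gives $N(z)\le AN(z,a)+2(A-1)$.
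\end{pf}

\subsection{Confidence and Episode Regret}

Set $\beta=\iota/\theta+SH^2\iota$ and $b(z,a)=\min\{H,\beta/N(z,a)\}$, with counts frozen at the start of the episode. A \emph{desired policy} picks one action $\pi(z)\in\cD(z)$ at each cell. Let $\pi^{(h)}$ follow $\pi$ before layer $h$ and the proposals of Section~\ref{sec:ahead} from layer $h$ on. Define
\[
W(\pi)=\E_\pi\sum_{h}b(z_h,a_h),\qquad
\Lambda(\pi)=4\,\E_\pi\sum_hw(z_h).
\]

\begin{lemma}[Confidence]\label{lem:conf}
Run \texttt{mVeto} with either kind of proposal. With probability at least $1-1/T$, the following hold at the start of every episode.
\begin{enumerate}
\item[(a)] For all $z,a,z'$, writing $N=N(z,a)$ and $p=P(z'\mid z,a)$,
\[
|N(z,a,z')-Np|\le Np/H+H\iota .
\]
\item[(b)] All optimal actions are desired and unflagged. Every unflagged desired action at $z$ has gap at most $4w(z)$.
\item[(c)] Every desired policy satisfies
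\[
\Lambda(\pi)\le\theta H^3/2+4e\sum_hW(\pi^{(h)}).
\]
\end{enumerate}
\end{lemma}

By (b), a desired policy with no flagged action loses at most $\Lambda(\pi)$ against the optimum. A cell is visited at most once per episode, so the proposals of an episode form a desired policy $\bar\pi$. The team follows $\bar\pi$ until its first veto, and loses at most $H$ in expectation from then on. When (b) holds, the conditional regret of the episode is thus at most
\begin{equation}\label{eq:episode}
\Lambda(\bar\pi)+H\Pr(\text{the episode contains a veto}).
\end{equation}
Over all episodes, the last term and the failure event contribute at most $HF+1$.

\begin{lemma}[Safe Exploration]\label{lem:safe}
Under Definition~\ref{def:veto}, take $\theta=\min\{1,\sqrt{A^H/n}\}$. The regret of \texttt{mVeto} in the first $\min\{n,K\}$ episodes is $\lesssim n\theta$. On the event of Lemma~\ref{lem:conf}, every desired policy with no flagged action after $n$ episodes loses $\lesssim\theta$.
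\end{lemma}

\subsection{The First Irreparable Veto}

Fix the transitions and a family of disjoint \emph{bundles}. A bundle is a nonempty proper subset of the actions at one cell, so there are at most $F$ bundles. Let $\tau$ be the first step at which some bundle becomes entirely deleted. Put $\kappa=1/(50MF^2)$, and note that $\kappa\approx1$.

\begin{lemma}[Veto or Wait]\label{lem:lower}
Let $n\le K/2$. Let $\mu_0$, $\mu_\star$ and $\mu_B$, one for each bundle $B$, be tables of Bernoulli means in $[1/4,3/4]$. Suppose that, for every veto rule:
\begin{enumerate}
\item[(i)] under $\mu_B$, every policy avoiding $B$ loses at least $g$;
\item[(ii)] for $\mu=\mu_\star$ and each $\mu=\mu_B$,
\[
\E_{\mu_0}\sum(\mu-\mu_0)^2(z,a)\le\kappa,
\]
where the sum is over plays before $\tau$ in the first $n$ episodes;
\item[(iii)] if $\tau$ is not in the first $n$ episodes, the gaps under $\mu_\star$ in those episodes sum to at least $G$.
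\end{enumerate}
Then $\cR\ge\min\{G/4,\,gK/(12F)\}$. The same holds for $\Rdet$ if the transitions are deterministic.
\end{lemma}

\begin{pf}
Stop the history at the veto decision of step $\tau$, or after $n$ episodes if that comes first. For means in $[1/4,3/4]$, the Bernoulli relative entropy is at most $16/3$ times the squared difference. Each play produces $M$ rewards. By (ii), the chain rule and Pinsker's inequality, the law of the stopped history under each alternative is within total variation $1/(4F)$ of its law under $\mu_0$.

Suppose that, under $\mu_0$, $\tau$ falls in the first $n$ episodes with probability less than $1/2$. Then (iii) applies with probability at least $1/4$ under $\mu_\star$, and the regret is at least $G/4$.

Otherwise some bundle $B$ is the first deleted, within $n$ episodes, with probability at least $1/(2F)$ under $\mu_0$. This probability is at least $1/(4F)$ under $\mu_B$. Afterwards $B$ can be played only through vetoes at its cell, hence at most $A$ times. By (i), an episode that plays $B$ with probability $p$ loses at least $g-Hp$. The regret is therefore at least $(gK/2-AH)/(4F)$.

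Finally, the worst-case regret $R$ of any rule is at least $1/2$. To see this, let one of two actions pay $1$ at $z_1$ and let everything else pay $0$. So in the second case $gK/2\le4FR+AH\le6FR$.
\end{pf}

\section{Comparison of Approaches}

Table~\ref{tab:rates} separates the effects of the veto rule and the proposal. With least-played proposals, safe rules are optimal for stochastic transitions and far from optimal for deterministic ones. With proposals that look ahead, a safe rule has polynomial dependence on all size parameters.

\begin{table}[t]
\caption{Regret for fixed $S\ge3$, up to factors polynomial in $A,H,\log K$. The first two rows are tight.}\label{tab:rates}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcc}
\toprule
&Deterministic&Stochastic\\
\midrule
Safe rules&$\min\{K,A^{H/2}\sqrt K\}$&$\min\{K,A^{H/2}\sqrt K\}$\\
All rules&$\min\{K^{2/3},A^{H/4}\sqrt K\}$&$\min\{K,A^{H/2}\sqrt K\}$\\
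Look-ahead&$\sqrt K$&$\sqrt K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Consequence for Interval-Based Q-Learning}

The algorithm \texttt{mQ-learning-intervals} of \cite{xu} is a veto rule. We read it as never emptying a desired set, since it would then have no proposal. Its stated $\tilde O(\sqrt{H^4SAT})$ guarantee, with failure probability $1/T$, would give regret $\sqrt K\,\mathrm{polylog}\,K$ on the smallest instances of Theorem~\ref{thm:loglog}. That guarantee therefore cannot hold.

The difficulty in its analysis is that both ends of an interval are updated with the same next-layer value. The width then reflects only the local visit count, and the interval need not contain $Q^*$. Our lower bounds show that correcting the intervals is not enough. They have no bearing on the common-reward result of \cite{xu}.

\subsection{Dependence on the Number of Players}

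Since $A\ge2^M$, the factor $A^{H/2}$ is at least $2^{MH/2}$. The number of players and the horizon thus multiply in the exponent. Our notation hides powers of $A$, so the exponents $H/2$ and $H/4$ are determined up to additive constants.

\section{Related Work}\label{sec:related}

\paragraph{Multi-Player Learning}
The information structure comes from \cite{chang}. Deviations serve as elimination signals in \cite{changlu}, and Definition~\ref{def:veto} abstracts the protocol of \cite{xu}.

\paragraph{Elimination in MDPs}
Action elimination is developed in \cite{evendar}, and the slowness of undirected exploration is classical \cite{whitehead}. The closest earlier result is the combination-lock example of Lykouris et al.\ \cite{lykouris}. The statement about safe rules in Theorem~\ref{thm:det}(b) is a quantitative version of their observation. Theorem~\ref{thm:det}(a) shows that a deterministic lock with few states does not force exponential learning time on general rules. We know of no earlier bounds over all elimination rules.

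\paragraph{Irrevocable Choices}
Single-pass streaming bandits also exhibit a $2/3$ exponent because arms must be discarded early \cite{maiti}. There the cause is a memory limit, whereas here it is the need to reach deep cells. Keeping one best path into each state is the idea of the Viterbi algorithm \cite{viterbi}.

\paragraph{Directed Exploration}
Theorem~\ref{thm:ahead} combines known ideas. Xu, Ma and Du \cite{amb} play the surviving action with the widest interval. M\'enard et al.\ \cite{menard} explore without rewards using a $1/N$ bonus. Lee and Oh \cite{leeoh} use such a bonus with a small additive slack in optimism. An unrestricted single learner attains the minimax rate $\tilde O(\sqrt{H^2SAT})$ \cite{zhang}.

\section{Conclusion}

We determined the minimax regret of the veto protocol, up to polynomial factors, for stochastic MDPs and for deterministic MDPs with few states or long horizons. The deterministic rate in the remaining parameter range is open. We also have no upper bound matching Theorem~\ref{thm:loglog}. In particular, we do not know whether a small constant regret per step can always be reached in polynomially many episodes.

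\appendices

\section{Proof of Lemma~\ref{lem:conf} (Confidence)}

\begin{pf}
The successive plays of a pair $(z,a)$ produce i.i.d.\ samples $(r,z')$, where $r$ is the reward of player~1. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

\textbf{(a)} A Bernoulli variable $X$ with mean $p$ satisfies $\E e^{\lambda(X-p)}\le e^{\lambda^2p}$ for $|\lambda|\le1$. Apply Ville's inequality with $\lambda=\pm1/H$.

\textbf{(b)} Fix an optimal policy $\pi^*$ and define
\[
Q^\pm(z,a)=\pm\theta^{-1}\ln\E\exp\big(\pm\theta(r+V^\pm(z'))\big),
\]
with $V^+(z)=\max_{a\in\mathcal A}Q^+(z,a)$ and $V^-(z)=Q^-(z,\pi^*(z))$. Unrolling gives $Q^\pm=\pm\theta^{-1}\ln\E e^{\pm\theta X}$. Here $X\in[0,H]$ is the return from playing $a$ and then a fixed policy, which is $\pi^*$ for the minus sign. So $Q^\pm\in[0,H]$, and Hoeffding's lemma gives
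\[
Q^+\le Q^*+\theta H^2/8,\qquad Q^-\ge Q^*-\theta H^2/8 .
\]
The variables $\exp(\pm\theta(r+V^\pm(z')-Q^\pm))$ have mean one. Ville's inequality gives, for all $N\ge1$,
\begin{align*}
\hat\mu+\hat PV^+&\le Q^++\iota/(\theta N),\\
\hat\mu+\hat PV^-&\ge Q^--\iota/(\theta N).
\end{align*}
Together with (a), the total failure probability is at most $F(2S+2)e^{-\iota}\le1/T$.

Suppose that $\pi^*$ is still desired. Backward induction yields
\[
Q^--U\le\hat Q\le Q^++U,\quad V^--U\le\hat V\le V^++U .
\]
Indeed, the first pair is trivial if $U(z,a)=H$, and otherwise follows from the preceding display and the bounds in the next layer. The second pair follows by maximizing over $\cD(z)$, which contains $\pi^*(z)$.

Hence $|\hat Q-Q^*|\le w$ on desired actions and $|\hat V-V^*|\le w$. A desired optimal action has $\hat Q\ge\hat V-2w$, so it is not flagged. An unflagged action has $Q^*\ge\hat V-3w\ge V^*-4w$. Induction over episodes proves (b).

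\textbf{(c)} By (a), $\hat PU\le(1+1/H)PU+SH^2\iota/N$. Therefore
\[
U(z,a)\le b(z,a)+(1+1/H)PU(z,a).
\]
Unrolling along maximizers of $U$ gives $\E_\pi U(z_h)\le eW(\pi^{(h)})$. Now sum over $h$.
\end{pf}

\section{Proof of Lemma~\ref{lem:safe} (Safe Exploration)}

\begin{pf}
Both claims are trivial if $\theta=1$, so let $\theta^2=A^H/n<1$. Work on the event of Lemma~\ref{lem:conf}, after $k$ episodes with $1\le k\le n$. Fix a desired policy $\pi$, and let $\rho(z)$ be its probability of visiting $z$. For $z$ in layer $h$, put
\[
\delta(z)=\Big[k\Big(\frac{1-1/H}{A}\Big)^{h-1}\rho(z)-N(z)\Big]_+ .
\]
This vanishes in layer~1. For $z'$ in layer $h+1$, Lemmas~\ref{lem:balance}(b) and~\ref{lem:conf}(a) give
\[
\delta(z')\le\sum_{z\text{ in layer }h}\big[(\delta(z)+2)P(z'\mid z,\pi(z))+H\iota\big].
\]
The sum of $\delta$ over a layer thus grows by at most $2S^2H\iota$ per layer. A second use of Lemma~\ref{lem:balance}(b) gives
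\[
N(z,\pi(z))\ge\frac{k\rho(z)}{eA^H}-3S^2H^2\iota .
\]
Since $Nb\le\beta$ and $b\le H$,
\[
\rho(z)\,b(z,\pi(z))\le\frac{eA^H(\beta+3S^2H^3\iota)}{k}.
\]
Summing over cells gives $W(\pi)\lesssim A^H/(\theta k)=\theta n/k$ for every desired policy. Lemma~\ref{lem:conf}(c) then gives $\Lambda(\pi)\lesssim\theta n/k$. The case $k=n$ is the second claim. For the first, sum \eqref{eq:episode} over episodes and charge $H$ for the first episode.
\end{pf}

\section{Proof of Theorem~\ref{thm:stoch}}

\begin{pf}
The upper bound is Lemma~\ref{lem:safe} with $n=K$. Here and below, states not used in a construction are unreachable.

\emph{Construction.} The states are two tracks, $+$ and $-$, and an absorbing sink. Each mean reward is $1/2$ plus $\epsilon$ times a \emph{score}, and unspecified scores are zero. In layer~1, every action leads to a uniformly random track. Set
\[
\eta=\frac1{12AH},\qquad q=\frac1{A^2H}.
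\]
Label the joint actions $0,\dots,A-1$. On a track in layers $2,\dots,H-1$ they act as follows.
\begin{itemize}
\item Action $0$ scores $-2\eta$. It changes track with probability $\eta$ and otherwise stays on its track.
\item Action $i\ge1$ scores $-qi^2/(2A)$. It changes track with probability $iq$ and otherwise enters the sink.
\end{itemize}
Each single action at these cells is a bundle. This defines $\mu_0$. For a track $s$ and $1\le j<A$, the table $\mu_{s,j}$ also gives score $j/A$ to every action on track $s$ in layer $H$.

\emph{Optimal actions.} We claim that, under $\mu_{s,j}$ and in layers $2,\dots,H-1$, action $0$ is optimal on track $s$ and action $j$ is optimal on the other track. We also claim that all other actions there have gap at least $\gamma=1/(8A^3H)$ in score units.

Let $v_h$ and $u_h$ be the expected scores of this policy from track $s$ and from the other track. Then $v_H=j/A$, $u_H=0$, and
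\begin{align*}
v_h&=-2\eta+(1-\eta)v_{h+1}+\eta u_{h+1},\\
u_h&=q\big(jv_{h+1}-j^2/(2A)\big).
\end{align*}
Since $3H\eta=1/(4A)$ and $Aq\le1/8$, backward induction gives
\begin{gather*}
0\le v_{h+1}-v_h\le3\eta,\qquad 0\le u_h\le v_h/4,\\
j/A-1/(4A)\le v_h\le j/A .
\end{gather*}
We check every one-step change of the policy.

On track $s$, an action $i\ge1$ is worth at most $Aqu_{h+1}\le v_{h+1}/32$. Since $v_{h+1}\ge3/(4A)$ and $3\eta\le1/(16A)$, this is at most $v_h-1/(2A)$.

On the other track, an action $i\notin\{0,j\}$ falls short of $u_h$ by at least
\[
q\Big(\frac{(i-j)^2}{2A}-\frac{|i-j|}{4A}\Big)\ge\frac q{4A}.
\]
Action $0$ there is worth at most $u_{h+1}-\eta$. This is at most $u_h-\eta/2$, because $u_{h+1}\le u_h+3Aq\eta$. All three margins are at least $\gamma$, which proves the claim.

\emph{Condition (i).} In each layer $2,\dots,H-1$, the optimal policy is on track $s$ with probability at least $(1-\eta)^H/2\ge1/4$. It is on the other track with probability at least $\eta/4$. Each bundle $B$ is the optimal action at its cell under some $\mu_{s,j}$, which we take as $\mu_B$.

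Couple a policy avoiding $B$ with the optimal policy. At cells without bundles, all actions are identical. So with probability at least $\eta/4$ the policy plays an action of gap at least $\epsilon\gamma$. We may take $g=\epsilon\gamma\eta/4$.

\emph{Condition (ii).} Let $n=\lfloor K/2\rfloor$. Let $m_h$ be the expected number of plays on tracks in layer $h$, before $\tau$ and within $n$ episodes. Before $\tau$, Lemma~\ref{lem:balance}(a) gives $N(z,a)\le N(z)/A+1$ at each cell with bundles. Also $\sum_iiq\le1/(2H)$. Hence
\[
m_{h+1}\le\Big(1+\frac1{2H}\Big)\Big(\frac{m_h}A+2\Big)
\]
for $2\le h<H$, and so $m_H\le2nA^{2-H}+6$. The tables differ only on tracks in layer $H$, and by at most $\epsilon$. We take $\epsilon^2=\kappa/(2nA^{2-H}+6)$, which also keeps all means in $[1/4,3/4]$.

\emph{Condition (iii).} Let $\mu_\star=\mu_{+,1}$. Before $\tau$, at most $n/2+2\le3n/4$ of the first $n$ plays in layer~2 are optimal. We may take $G=\epsilon\gamma n/4$.

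Lemma~\ref{lem:lower} gives $\cR\gtrsim\epsilon K\gtrsim\min\{K,A^{H/2}\sqrt K\}$.
\end{pf}

\section{Proof of Theorem~\ref{thm:loglog}}

\begin{pf}
Let $J=10\lceil2\ln(4K)\rceil$ and $d=2\lceil100\ln(3J)\rceil$. For $C$ large enough, $S\ge d+1$ and $L:=H-J-1\ge H/2$.

Choose $3J$ subsets of $[d]$, each of size $d/2$, whose pairwise intersections have size between $0.2d$ and $0.3d$. Such subsets exist. For uniformly random choices, Hoeffding's inequality for sampling without replacement shows that a given pair fails with probability at most $2e^{-d/100}$, and there are fewer than $(3J)^2/2$ pairs. Let $\mathcal Y$ consist of these subsets and their complements, so $|\mathcal Y|=6J$.

\emph{Construction.} There are $d$ tracks and an absorbing sink. Layer~1 leads to a uniformly random track. Call the next $J$ layers \emph{rounds}, and assign three of the chosen subsets to each round, without repetition.

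In a round, the lexicographically last joint action \emph{stays} on the current track. The other three are \emph{jumps}, one for each assigned subset. The \emph{destination} of a jump from track $y$ is its subset or the complement, whichever does not contain $y$. A jump enters the sink with probability $1/2$. Otherwise it moves to a uniformly random track of its destination.

In the last $L$ layers the state does not change, and the reward is $1$ on the tracks of an unknown set $Y\in\mathcal Y$. All other rewards are $0$. Call a visit to a track in layer $J+2$ an \emph{arrival}. Draw $Y$ uniformly. The history up to the first arrival is independent of $Y$.

\emph{The cost of a veto.} A track in $Y$ is worth $L$. A track outside $Y$ is worth at most $L/2$, because a jump is needed. An episode that starts outside $Y$ attains $L/2$ by waiting for the jump with destination $Y$. Thus $V^*(z_1)=3L/4$.

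Any other jump from a track outside $Y$ has at most $0.6$ of its destination in $Y$. It is worth at most
\[
\tfrac12\big(0.6L+0.4\cdot L/2\big)=0.4L .
\]
So a policy that avoids the jump with destination $Y$ on one track loses at least $L/(10d)$. A policy that avoids a given stay action on a track in $Y$ loses at least $L/(2d)$.

Call a round \emph{marked} once a veto has occurred on one of its tracks. Suppose that at least $J/10$ rounds are marked. If a stay action was deleted, its track belongs to half of the sets in $\mathcal Y$. Otherwise, the deleted jumps have at least $J/10$ distinct destinations. In both cases, for at least a $1/60$ fraction of the sets $Y$, avoiding some deleted action costs at least $L/(10d)$ per episode.

\emph{An arrival requires many marked rounds.} Fix a set $I$ of $J/10$ rounds, and stop the process just before a round outside $I$ is marked. In such a round, at most a quarter of the plays at each track cell are stays, since that action comes last in the cycle. Each jump survives with conditional probability $1/2$. So the expected number of episodes that survive the round is at most $5/8$ of the expected number that play it on a track.

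The expected number of arrivals before the stop is therefore at most $K(5/8)^{0.9J}$. By a union bound over $I$, the probability of an arrival while at most $J/10$ rounds are marked is at most
\[
\binom J{J/10}K\Big(\frac58\Big)^{0.9J}\le Ke^{(0.33-0.42)J}\le\frac14 .
\]

\emph{Regret.} Let $n=\lfloor K/2\rfloor$. If an arrival within $n$ episodes has probability at most $1/2$, those episodes have regret at least $3nL/4-nL/2=nL/4$.

Otherwise, with probability at least $1/4$, the first arrival occurs within $n$ episodes and after $J/10$ rounds are marked. By independence, with probability at least $1/240$ one of the actions deleted by then is costly for $Y$. It can be played at most three more times, through vetoes at its cell. The regret averaged over $Y$ is therefore at least
\[
\frac1{240}\Big(\frac K2\cdot\frac L{10d}-3L\Big).
\]
Since $d=O(\ln\ln K)$, both cases give $\Omega(T/\ln\ln K)$ for large $K$.
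\end{pf}

\section{Proof of Theorem~\ref{thm:det}}

\subsection{Part (a)}

\begin{pf}
Let $\cC_0$ be the sets defined on line~2 of Algorithm~\ref{alg:tree}. The sets $\cC(z)$ only shrink and are never empty, so all vetoes are allowed.

We maintain the following invariant. Before stage $h$, the leaves of the tree are exactly the cells of layer $h$ reachable using $\cC_0$. The tree path to each leaf has the largest recorded reward among all $\cC_0$-paths to that leaf. Lines~7 and~8 preserve this, provided that each pair on line~6 has been played $m$ times. We now verify that it has.

Suppose that a cell with $|\cC(z)|=c$ has $v$ visits during a stage. At least $v-A$ of them play actions of $\cC(z)$. By Lemma~\ref{lem:balance}(a), the numbers of plays of two such actions during the stage differ by at most $2A$. Each is thus played at least $v/c-3A$ times.

Let $c_1,c_2,\dots$ be the out-degrees along a tree path. The tree has at most $S$ leaves, so $\sum_l(c_l-1)\le S-1$. Since $c\le2^{c-1}$, we get $\prod_lc_l\le2^{S-1}$. Each leaf therefore has at least $n2^{1-S}-3AH$ visits. Each of its actions in $\cC$ is played at least $n2^{1-S}/A-3H-3A\ge m$ times, as required.

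By Hoeffding's inequality, all recorded means are accurate to $\sqrt{\iota/m}$ with probability at least $1-1/T$. The final tree is a single path to the terminal cell. On the event of Lemma~\ref{lem:conf}, $\cC_0$ contains an optimal path, so the final path loses at most $2H\sqrt{\iota/m}$.

During the $H$ stages, an episode without a veto follows a $\cC_0$-path and loses $\lesssim\theta$ by Lemma~\ref{lem:safe}. Afterwards, such an episode follows the final path. Episodes with vetoes cost at most $HF$ in total. Including line~2, the regret is
\[
\lesssim n\theta+\frac K{\sqrt m}\lesssim\min\big\{2^Sm,\sqrt{2^SA^Hm}\big\}+\frac K{\sqrt m}.
\]
Taking $m=\lceil(K/2^S)^{2/3}\rceil$ gives $2^{S/3}K^{2/3}$. Taking $m=\lceil K/\sqrt{2^SA^H}\rceil$ gives $2^{S/4}A^{H/4}\sqrt K$. If the quantity inside a ceiling is below $1$, the corresponding bound exceeds $K$ and holds trivially.
\end{pf}

\subsection{Part (b)}

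\begin{pf}
Use one track, which contains $z_1$, and an absorbing sink. On the track in layers $1,\dots,H-1$, one action stays and all others enter the sink. Each of these actions is a bundle. Let $\mu_0\equiv1/2$ and $4\le n\le K/2$.

The table $\mu_B$ raises the mean of $B$ by $g=\sqrt{\kappa/n}$. It satisfies (i) and (ii).

Before $\tau$, a track cell with $v$ visits passes at most $v/A+1$ episodes along the track. So the last track cell has at most $nA^{1-H}+2$ visits. The table $\mu_\star$ raises all its means by $\Delta$, where $\Delta^2=\kappa/(nA^{1-H}+2)$. At least $n/2-1\ge n/4$ episodes leave the track at $z_1$, so (iii) holds with $G=\Delta n/4$. Lemma~\ref{lem:lower} gives
\[
\Rdet\gtrsim\min\big\{n,\ \sqrt{A^Hn},\ K/\sqrt n\big\}.
\]
Take $n=\lfloor K^{2/3}\rfloor$ if $K\le A^{3H/2}$, and $n=\lfloor KA^{-H/2}\rfloor$ otherwise.

Under $\mu_0$ every action is optimal. A safe rule therefore always falls in the first case of the proof of Lemma~\ref{lem:lower}. With $n=\lfloor K/2\rfloor$, its regret under $\mu_\star$ is at least $G/4\gtrsim\min\{K,A^{H/2}\sqrt K\}$.
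\end{pf}

\subsection{Part (c)}

\begin{pf}
\emph{Construction.} The states are a main track containing $z_1$, side tracks indexed modulo $L=S-2$, and an absorbing sink. Means are $1/2$ plus $\epsilon$ times a score. Unless specified otherwise, an action keeps the state and scores zero.

On the main track in each layer $h\le H-2$, one action stays and the other $A-1$ \emph{depart} to side track $h\bmod L$. If $h>L$, the departure scores $-H$, and the cell it enters is called a \emph{gate}. At a gate, one action stays and scores $-1$, while the other $A-1$ enter the sink.

At each of these main-track cells and gates there are two bundles: the stay action, and all the other actions. This defines $\mu_0$. Side track $i$ has one departure of score zero and some number $J_i$ of gates. Since $H\ge S^2$, we have $L\le J_i\le H$.

\emph{Condition (i).} We use three kinds of alternative.
\begin{enumerate}
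\item Raise the scores at the last cell of side track $i$ by $J_i+1$. The best route takes the free departure to that track and stays at every gate.
\item Raise the score of the departure into one gate by $H+1$. The best route takes that departure and enters the sink at once.
\item Raise the scores at the last main-track cell by $1$. The best route stays on the main track.
\end{enumerate}
In each case the stated route scores $1$, and every other route scores at most $0$. Every bundle lies on one of these routes. So (i) holds with $g=\epsilon$.

\emph{Condition (ii).} Before $\tau$, both bundles at each such cell contain a desired action. By Lemma~\ref{lem:balance}(a), at most $(v+A)/2$ of any first $v$ plays there are stays. Within $n$ episodes, the main track therefore has at most $n2^{1-h}+A$ visits in layer $h\le H-1$.

In particular, all departures into gates together number at most $n2^{-L}+A$. Applying the same halving bound at its gates, the last cell of a side track has at most $2(n2^{-L}+A)$ visits. Each alternative thus changes the mean of at most $2(n2^{-L}+A)$ plays, each by at most $(H+1)\epsilon$. We take
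\[
\epsilon^2=\frac{\kappa}{2(H+1)^2(n2^{-L}+A)} ,
\]
which also keeps all means in $[1/4,3/4]$.

Since $n\le K/2\le2^{H-1}$, the last main-track cell has at most $A+2$ visits. Let $\mu_\star$ raise its means by $\Delta=\sqrt{\kappa/(A+2)}$.

\emph{Condition (iii).} At least $(n-A)/2$ episodes depart at $z_1$, so we may take $G=\Delta(n-A)/2$.

If $n\ge2A$, Lemma~\ref{lem:lower} gives
\[
\Rdet\gtrsim\min\big\{n,\ K\sqrt{2^S/n}\big\}.
\]
If $n<2A$, the same bound follows from $\Rdet\ge1/2$. Now take $n=\lfloor\min\{K/2,\,2^{S/3}K^{2/3}\}\rfloor$.
\end{pf}

\section{Proof of Theorem~\ref{thm:ahead}}

\begin{pf}
Let $\bar\pi_k$ be the policy of proposals in episode $k$, and let $W_k$ be the function $W$ of that episode. Now $\bar\pi_k^{(h)}=\bar\pi_k$ for all $h$. By \eqref{eq:episode} and Lemma~\ref{lem:conf}(c), the regret is at most
\[
\frac{K\theta H^3}2+4eH\sum_k\E W_k(\bar\pi_k)+HF+1 .
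\]
The team follows $\bar\pi_k$ until a veto, and $b$ sums to at most $H^2$ along any trajectory. So $\sum_k\E W_k(\bar\pi_k)$ exceeds the expected sum of $b$ over actual plays by at most $H^2F$.

A pair is played at most once per episode. Its plays contribute at most $H+\beta(1+\ln K)\le H+\beta\iota$ to that sum. Hence $\sum_k\E W_k(\bar\pi_k)=O(F\beta\iota)$, and the regret is
\[
O\big(K\theta H^3+SAH^2\iota^2/\theta+S^2AH^4\iota^2\big).
\]
Substituting $\theta=\iota\sqrt{SA/T}$ proves the theorem.
\end{pf}

\end{document}
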